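# Label dependency and stable separation of convex sets in Gaussian space

Claude

*Autonomous unpublished manuscript*

**Abstract**
A warped-linear or polytope classifier with a single discriminant assigns a convex region to one class, so its accuracy depends on the labeling. Jain suggested that high accuracy under both labelings indicates that a linear model suffices. We prove this for Gaussian inputs with arbitrary labels: the best linear error is at most an absolute constant times the larger of the two errors, whatever the length, covariance, and elasticity. The proof rests on a dimension-free stable form of the hyperplane separation theorem. Suppose that two convex sets overlap in Gaussian measure $\varepsilon$ and leave measure $\eta$ uncovered. We show that (i) some hyperplane separates them up to measure $\sqrt{\varepsilon}$, which is sharp for every $\varepsilon$, and (ii) some hyperplane separates them up to measure $C\sqrt{\varepsilon(\varepsilon+\eta)}$. We also show that (iii) for convex sets of measure bounded away from zero and one, half-spaces approximate the complement as well as arbitrary convex sets do, up to a factor that tends to one as the error vanishes. An example with warped-linear classifiers shows that the result on labelings fails for general log-concave inputs.

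**Keywords** Time series · Polytope classifier · Label dependency · Hyperplane separation · Gaussian correlation inequality

## 1 Introduction

A basic question about any extension of linear models is when the extension is needed. Polytope classifiers [2,11,15] replace a linear discriminant by a maximum of linear functions. The warped-linear models of Jain [9,10] do the same for time series, with one linear function for each of exponentially many warping paths. In both cases the region of the negative class is convex. Exchanging the labels therefore changes what can be learned. This is the *label dependency problem* [10, Sect. 3.6].

Jain turned this asymmetry into a rule for model selection [10, Sect. 5.1]. Train one classifier for each labeling. If both are accurate, regard the classes as nearly linearly separable and use a linear model. The rule was proposed without proof.

Its exact form is the separation theorem: if a set and its complement are both convex, then their common boundary is a hyperplane. Trained classifiers make errors, however. Their two convex regions overlap, and they leave part of the space uncovered. The rule thus asks whether hyperplane separation is *stable in measure*. Since time series are long and the number of warping paths is huge, a useful answer must depend neither on the dimension nor on the number of facets.

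In this article, we give such an answer for Gaussian inputs. The results are as follows:

1. **Separation Theorem.** Two convex sets with Gaussian overlap $\varepsilon$ can be separated by a hyperplane up to measure $\sqrt\varepsilon$. This bound is sharp, including its constant. If the sets leave only measure $\eta$ uncovered, the error is $O(\sqrt{\varepsilon(\varepsilon+\eta)})$, and hence $O(\varepsilon+\eta)$.
2. **Half-Space Theorem.** If a convex set is within Gaussian measure $\Delta$ of the complement of another convex set, then it is within $\Delta+O(\Delta^2\log(e/\Delta))$ of a half-space, provided its measure is bounded away from zero and one.
3. **Label Dependency Theorem.** For Gaussian inputs and arbitrary labels, the worse labeling never improves on the best linear classifier by more than an absolute factor.

The assumption concerns the marginal distribution of the inputs, and it cannot be weakened to log-concavity. For inputs uniform on the $\ell_1$-ball, we construct warped-linear classifiers with error $O(n^{-1/2})$ under both labelings, whereas every linear classifier has error at least $1/4$.

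The closest earlier work is on Gaussian correlation. Royen [20] proved $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$ for symmetric convex sets. Nakamura and Tsuji [18] extended this to convex sets with a common barycenter, answering a question of Szarek and Werner [21]. Further refinements appear in [1,16,22]. The centering hypotheses of these results fail in our problem, where the two sets lie on opposite sides of an unknown hyperplane. Still, the inequality in [18] is our main tool. We use the hinge loss to find subsets to which it applies, and we obtain the linear rate by applying it to a second Gaussian measure concentrated near the margin.

Hu [8] and Hargé [7] proved correlation inequalities for convex functions. Hu's inequality implies an analogue of the Half-Space Theorem for functions: in Gaussian $L^2$, the best concave approximation of a convex function is affine. Dimension-free stability of half-spaces is also known for sets of nearly minimal perimeter or nearly maximal noise stability [3,6,17]. To our knowledge, no dimension-free stability result was known under the sole assumption that a set and its complement are nearly convex.

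## 2 Preliminaries

This section fixes the notation and states the known results that we use. The letter $C$ denotes absolute constants whose values may change between occurrences.

### 2.1 Warped-linear classifiers

Let $x\in\mathbb R^n$ be a time series, augmented by $x_0=1$. Let $W=(w_{ij})$ have rows $1,\dots,m$ and columns $0,\dots,n$. A *warping path* runs from $(1,0)$ to $(m,n)$ with steps $(1,0)$, $(0,1)$, and $(1,1)$. The *warped-linear function* of elasticity $m$ with weights $W$ is [10]

$$W\otimes x=\max_{p}\sum_{(i,j)\in p}w_{ij}x_j ,$$

where $p$ ranges over all warping paths. Its negative region $\{x: W\otimes x\le0\}$ is convex. Elasticity one gives the affine functions.

A *half-space* is a set $\{\ell\le0\}$ with $\ell$ affine. This includes $\emptyset$ and $\mathbb R^n$. A *linear classifier* predicts one label on a half-space and the other on its complement.

### 2.2 Overlap, gap, and separation

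Let $\gamma$ be a Gaussian measure on $\mathbb R^n$, and let $K,L$ be convex Borel sets. Their *overlap* and *gap* are

$$\varepsilon=\gamma(K\cap L),\qquad \eta=1-\gamma(K\cup L).$$

Thus $\Delta=\varepsilon+\eta=\gamma(K\triangle L^c)$ measures how far they are from a partition. We define

$$\operatorname{sep}(K,L)=\min_H\big[\gamma(K\setminus H)+\gamma(L\cap H)\big],\qquad \delta(K)=\min_H\gamma(K\triangle H),$$

where $H$ ranges over all half-spaces. The minima exist because the indicators of half-spaces form a compact subset of $L^1(\gamma)$. A point of $H\setminus K$ lies in $L\cap H$ or in the gap. Hence

$$\delta(K)\le\operatorname{sep}(K,L)+\eta. \tag{1}$$

These quantities are unchanged by restricting to the support of $\gamma$, by affine changes of coordinates, and, by Fubini's theorem, by adding unused coordinates. In the proofs we therefore assume that $\gamma=\gamma_n$ is the standard Gaussian measure and $n\ge2$. We write $\varphi$ and $\Phi$ for the density and distribution function of $\gamma_1$. The *barycenter* of a set is the mean of $\gamma$ conditioned on that set.

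### 2.3 Log-concave functions

Marginals of log-concave functions are log-concave [19]. We also need the following standard facts.

- **(F1)** The standard Gaussian measure conditioned on a convex set has variance at most one in every unit direction [5].
- **(F2)** If a real random variable $Z$ has a log-concave density and standard deviation $s$, then $P(Z\le EZ)\ge1/e$ and the density is at most $1/s$ [14, Sect. 5].
- **(F3)** If, in addition, $Z\ge0$, then $s\le EZ$ [12].

The next result is the functional form of the centered Gaussian correlation inequality.

**Proposition 1** *Let $f,g:\mathbb R^n\to[0,\infty)$ be log-concave with $\int xf\,d\gamma_n=\int xg\,d\gamma_n=0$. Then*

$$\int fg\,d\gamma_n\ge\int f\,d\gamma_n\int g\,d\gamma_n .$$

*Proof* See [18, Theorem 2.4 and Lemma 2.6], with two functions and all covariance matrices equal to the identity. □

## 3 Label dependency and linear separability

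This section states the results. They hold for every Gaussian measure $\gamma$ in every finite dimension. The proofs follow in Sect. 4.

### 3.1 A separation theorem

The first result says that convex sets which are nearly disjoint are nearly separated by a hyperplane.

**Theorem 1** (Separation Theorem) *Let $K,L$ be convex sets with Gaussian overlap $\varepsilon$ and gap $\eta$. Then*

$$\text{(a)}\quad\operatorname{sep}(K,L)\le\sqrt\varepsilon,\qquad\qquad\text{(b)}\quad\operatorname{sep}(K,L)\le C\sqrt{\varepsilon(\varepsilon+\eta)} .$$

*In particular, $\delta(K)\le C\,\gamma(K\triangle L^c)$.*

Part (a) is the best possible dimension-free bound in terms of $\varepsilon$ alone (Sect. 5.1). Since $\operatorname{sep}(K,L)\ge\varepsilon$, part (b) determines the separation error up to a constant whenever $\eta=O(\varepsilon)$. Neither part restricts the position or measure of the sets.

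### 3.2 A half-space theorem

Among complements of convex sets, the half-spaces form a very small family. The next result shows that this family is nevertheless asymptotically optimal for approximating convex sets when the error is small.

**Theorem 2** (Half-Space Theorem) *Let $K,L$ be convex sets, let $\Delta=\gamma(K\triangle L^c)$, and suppose that $\kappa=\min\{\gamma(K),1-\gamma(K)\}>0$. Then*

$$\delta(K)\le\Delta+\frac C\kappa\,\Delta^2\log\frac e\Delta .$$

The remainder is read as zero if $\Delta=0$. The leading constant one is optimal, because $L^c$ may be the half-space closest to $K$.

### 3.3 The label dependency theorem

Let $X$ have distribution $\gamma$, and let $Y\in\{0,1\}$ be a label with arbitrary conditional distribution given $X$. Let $R_{\rm lin}$ be the smallest error probability of a linear classifier.

**Theorem 3** (Label Dependency Theorem) *Let $X$ be Gaussian. For $k=0,1$, suppose that a classifier whose region for class $k$ is convex has error probability $r_k$. Put $r=\max\{r_0,r_1\}$. Then*

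$$R_{\rm lin}\le Cr .$$

*If both classes have probability at least $\kappa>0$, then also*

$$R_{\rm lin}\le r_0+r_1+\min\{r_0,r_1\}+\frac C\kappa\,r^2\log\frac er .$$

The theorem applies to warped-linear classifiers of any elasticity and to every other classifier that thresholds one convex discriminant. Optimized over all elasticities, the error under the worse labeling lies between $R_{\rm lin}/C$ and $R_{\rm lin}$.

It also gives the cost of a wrong labeling. Suppose that class $0$ is exactly a convex set, so that we may take $r_0=0$. Then every classifier that makes class $1$ convex has error

$$r_1\ge R_{\rm lin}-\frac C\kappa R_{\rm lin}^2\log\frac e{R_{\rm lin}} .$$

For fixed $\kappa$ and small $R_{\rm lin}$, elasticity thus gains nothing to first order under the wrong labeling.

### 3.4 More than two classes

For several classes, accurate convex one-versus-rest models yield an accurate linear one-versus-one model.

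**Corollary 1** *Let $X$ be Gaussian and $Y\in\{1,\dots,c\}$. For convex sets $K_1,\dots,K_c$, put $r_k=P(\{X\in K_k\}\triangle\{Y=k\})$. There are disjoint sets $P_1,\dots,P_c$, each an intersection of $c-1$ open or closed half-spaces, such that*

$$P(X\notin P_Y)\le\sum_kr_k+\sum_{k<l}\sqrt{r_k+r_l}.$$

In contrast to Theorem 3, the square root is unavoidable for six classes (Sect. 5.2).

## 4 Theoretical results

We first prove the Tilting Lemma, the Cap Lemma, and the Overlap Lemma, which together give Theorem 1. We then prove Theorem 2 and the statements on classifiers.

### 4.1 The tilting lemma

Exponential tilting removes the centering hypothesis from Proposition 1. The resulting lemma is a functional version of [18, Corollary 1.3]; see [1,22] for related statements. We include a proof of the form that we need.

**Lemma 1** (Tilting Lemma) *Let $\mu$ be a non-degenerate Gaussian measure, and let $f,g$ be log-concave with $\int fg\,d\mu>0$. Then*

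$$\int fg\,d\mu\ge\inf_{w}\int fe^{w\cdot x}d\mu\int ge^{-w\cdot x}d\mu .$$

*Proof* The statement is affine invariant, so let $\mu=\gamma$ be standard. Put

$$u(w)=\log\int fe^{w\cdot x}d\gamma,\qquad v(w)=\log\int ge^{w\cdot x}d\gamma,$$

and let $u^*,v^*$ be the Legendre transforms. A log-concave function is bounded by the exponential of an affine function. Hence $u$ is finite and smooth, and $u^*(z)\ge|z|^2/2-O(1+|z|)$. The gradient $\nabla u$ is a diffeomorphism onto the interior of the support of $f$, with inverse $\nabla u^*$. Outside this interior, $u^*=\infty$, because supporting hyperplanes are null sets. The same holds for $v$.

It follows that $u^*(z)+v^*(z)-|z|^2/2$ is lower semicontinuous, coercive, and differentiable on its non-empty open domain. At a minimizer $z_0$, the vectors $w_1=\nabla u^*(z_0)$ and $w_2=\nabla v^*(z_0)$ satisfy $w_1+w_2=z_0$. Define

$$\tilde f(x)=f(x+z_0)e^{-w_2\cdot(x+z_0)},\qquad\tilde g(x)=g(x+z_0)e^{-w_1\cdot(x+z_0)} .$$

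We use the identity $\int F(x+z_0)\,d\gamma=e^{-|z_0|^2/2}\int Fe^{z_0\cdot x}d\gamma$. Since $\nabla u(w_1)=\nabla v(w_2)=z_0$, it shows that $\tilde f$ and $\tilde g$ are centered. Proposition 1 then gives

$$\log\int fg\,d\gamma\ge u(w_1)+v(w_2)-\tfrac12|z_0|^2=\tfrac12|z_0|^2-u^*(z_0)-v^*(z_0).$$

By the choice of $z_0$, the right side is at least $-u^*(z)-v^*(z)$ for every $z$.

The supports of $f$ and $g$ share a ball, so $u(w)+v(-w)$ has a minimizer $w$. For $z=\nabla u(w)=\nabla v(-w)$, we have $-u^*(z)-v^*(z)=u(w)+v(-w)$. □

### 4.2 The cap lemma

We call $K',L'$ *balanced caps* of $K,L$ if they have positive measure, have the same barycenter, and are of the form

$$K'=K\cap\{\theta\cdot x\le b\},\qquad L'=L\cap\{\theta\cdot x\ge a\}$$

for a unit vector $\theta$ and $-\infty\le a<b\le\infty$.

We obtain such caps as the support vectors of a linear support vector machine. The underlying duality is familiar from reduced convex hulls [4] and zonoid trimming [13].

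**Lemma 2** (Cap Lemma) *If $\gamma(K\cap L)>0$, then there are balanced caps with*

$$\operatorname{sep}(K,L)\le\min\{\gamma(K'),\gamma(L')\}.$$

*Proof* For affine $\ell$, consider the hinge loss

$$J(\ell)=\int_K(1+\ell)_+\,d\gamma+\int_L(1-\ell)_+\,d\gamma .$$

It is continuous and at least $\int_{K\cap L}\max\{2,|\ell|\}\,d\gamma$. So it attains a positive minimum at some $\ell$. Averaging the errors of the half-spaces $\{\ell\le t\}$ over $t\in[-1,1]$ gives

$$\operatorname{sep}(K,L)\le J(\ell)/2 .$$

*Case 1: $\ell$ is not constant.* Put $K'=K\cap\{\ell\ge-1\}$ and $L'=L\cap\{\ell\le1\}$. The level sets of $\ell$ are null, so $J$ is differentiable at $\ell$. Therefore

$$\int_{K'}\lambda\,d\gamma=\int_{L'}\lambda\,d\gamma\quad\text{for every affine }\lambda .$$

The choices $\lambda=1$ and $\lambda=\ell$ give $\gamma(K')=\gamma(L')=J(\ell)/2$. The coordinate functions show that the barycenters agree.

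*Case 2: $\ell$ is constant.* By symmetry, assume $\gamma(K)\le\gamma(L)$. Then the constant $1$ is also a minimizer, and $J(1)=2\gamma(K)$. Let $K'=K$, and let $z$ be its barycenter. Put

$$\lambda_w(x)=1+w\cdot(x-z),\qquad Q(w)=\int_L(\lambda_w)_+\,d\gamma .$$

The right derivative of $t\mapsto J(1-t\lambda_w)$ at zero is $Q(w)-\gamma(K)$. Hence $Q\ge\gamma(K)>0$.

If $z$ were not an interior point of $L$, then $Q$ would tend to zero along a ray. Thus $z$ is interior and $Q$ is coercive. Moreover, $Q$ is differentiable, since $\{\lambda_w=0\}$ is null for every $w$. At a minimizer $w$, the set $L'=L\cap\{\lambda_w\ge0\}$ satisfies $\int_{L'}(x-z)\,d\gamma=0$. Consequently, $\gamma(L')=Q(w)\ge\gamma(K)$, and $L'$ has barycenter $z$. □

### 4.3 The overlap lemma

For balanced caps of measures $p$ and $q$, the correlation inequality gives an overlap of at least $pq$. The next lemma gains a large factor when $p$, $q$, and the gap are small.

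**Lemma 3** (Overlap Lemma) *Let $K,L$ be convex with overlap $\varepsilon$ and gap $\eta$. If they have balanced caps of measures $p$ and $q$, then*

$$\varepsilon\ge10^{-5}\,\frac{pq}{p+q+\eta}.$$

*Proof* Choose coordinates $x=(y,x')$ with $y=\theta\cdot x$, and write $z=(\zeta,z')$ for the common barycenter. Exchanging $K$ with $L$ and $y$ with $-y$ if necessary, we may assume $\zeta\ge0$. Put $p=\gamma(K')$, $q=\gamma(L')$, and $D=p+q+\eta$.

A point with $a\le y\le b$ lies in $K'$, in $L'$, or in the gap. A point outside $L$ with $y\le\zeta$ lies in $K'$ or in the gap. Hence

$$\gamma_1([a,b])\le D,\qquad\gamma(\{y\le\zeta\}\setminus L)\le D. \tag{2}$$

Let $\sigma_K,\sigma_L$ be the standard deviations of $y$ under $\gamma$ conditioned on $K'$ and $L'$, respectively. Put $\sigma=\max\{\sigma_K,\sigma_L\}$. By (F1) and (F3),

$$0<\sigma\le1,\qquad[\zeta-\sigma_L,\zeta+\sigma_K]\subseteq[a,b]. \tag{3}$$

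We now narrow the Gaussian measure to the scale $\sigma$. Put

$$\xi=\Big(\frac{y-\zeta}\sigma,\;x'-z'\Big),\qquad\omega=e^{-(1-\sigma^2)\xi_1^2/2},\qquad M=\sigma e^{-|z|^2/2}.$$

Let $\mu$ be the Gaussian measure under which $\xi$ is standard. Then $e^{-\xi_1^2/2}\le\omega\le1$ and

$$d\mu=M^{-1}e^{z\cdot(x-z)}\,\omega\,d\gamma. \tag{4}$$

Apply Lemma 1 to $\mu$, $f=M\mathbf 1_{K'}e^{-z\cdot(x-z)}$, and $g=\mathbf 1_L$. This is allowed because $z$ is an interior point of both caps. Since $f\,d\mu=\mathbf 1_{K'}\omega\,d\gamma$, we obtain

$$\varepsilon\ge\inf_w\int_{K'}\omega\,e^{w\cdot(x-z)}d\gamma\int_Le^{-w\cdot(x-z)}d\mu. \tag{5}$$

Let $T=M/D$. We distinguish two cases.

*Case 1: $T\le400$.* Conditioned on either cap, $x-z$ has mean zero and $\xi_1^2$ has mean at most one. By Jensen's inequality, the first integral in (5) is at least $pe^{-1/2}$. Restricting the second to $L'$ and using (4), we see in the same way that it is at least $qe^{-1/2}/M$. Hence $\varepsilon\ge pq/(400eD)$, which suffices.

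*Case 2: $T>400$.* We prove the stronger bound $\varepsilon\ge10^{-5}p$. The first step is to show that $L$ contains almost all of $\{\xi_1\le0\}$ with respect to $\mu$.

For $0\le s\le1$, we have $\varphi(\zeta-s)\ge e^{-\zeta^2/2}/5$ and $\varphi(\zeta+s)\ge e^{-\zeta^2/2-\zeta s}/5$. Using (2), (3), and $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, we get

$$5D\ge\sigma_Le^{-\zeta^2/2},\qquad5D\ge\frac{\sigma_Ke^{-\zeta^2/2}}{1+\zeta\sigma_K}.$$

Since $M>5D$, the first inequality forces $\sigma=\sigma_K$. The second then reads $Te^{|z'|^2/2}\le5(1+\zeta\sigma)$. In particular, $\zeta\sigma\ge1$, and so

$$|z'|\le e^{|z'|^2/2}\le10\,\zeta\sigma/T .$$

Now $z\cdot(x-z)=\zeta\sigma\xi_1+z'\cdot(x'-z')$. In the coordinates $\xi$, the set $\{\xi_1\le0<z\cdot(x-z)\}$ is therefore a wedge of angle at most $10/T$. Its $\mu$-measure is at most $2/T$. On $\{z\cdot(x-z)\le0\}$, Eq. (4) gives $d\mu\le d\gamma/M$. Together with (2), this yields

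$$\mu(\{\xi_1\le0\}\setminus L)\le3/T<0.008. \tag{6}$$

Next, fix $w$ and write $w\cdot(x-z)=-s\,u\cdot\xi$ with $s\ge0$ and $|u|=1$. For every real $h$, the product in (5) is at least

$$\int_{K'\cap\{u\cdot\xi\le h\}}\omega\,d\gamma\;\cdot\;\mu(L\cap\{u\cdot\xi\ge h\}). \tag{7}$$

Let $\nu$ be $\gamma$ conditioned on $K'$. Under $\nu$, the vector $\xi$ is centered and log-concave, and $\xi_1$ has variance one. We claim that $h$ can be chosen such that

$$\nu(u\cdot\xi\le h)\ge\tfrac14,\qquad\mu(\xi_1\le0,\ u\cdot\xi\ge h)\ge0.019. \tag{8}$$

Let $\psi\in[0,\pi]$ be the angle between $u$ and the first basis vector.

- If $\psi\ge\pi/8$, take $h=0$. The first probability is at least $1/e$ by (F2). The second equals $\psi/(2\pi)\ge1/16$.
- If $\psi<\pi/8$, take $h=-1/20$. By (F1) and the triangle inequality in $L^2(\nu)$, the standard deviation of $u\cdot\xi$ is at least $\cos\psi-\sin\psi>1/2$. By (F2), the first probability is at least $1/e-1/10>1/4$. The second is at least $\Phi(1/20)-1/2>0.019$.

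This proves (8). By (6), the second factor in (7) exceeds $0.01$. By Chebyshev's inequality, $\nu(|\xi_1|>3)\le1/9$. So the first factor is at least

$$p\,\big(\tfrac14-\tfrac19\big)\,e^{-9/2}>10^{-3}p .$$

As $w$ was arbitrary, (5) gives $\varepsilon\ge10^{-5}p\ge10^{-5}pq/D$. □

### 4.4 Proof of the separation theorem

If $\varepsilon=0$, then one set is null or the interiors are disjoint. In either case, $\operatorname{sep}(K,L)=0$.

Otherwise, put $s=\operatorname{sep}(K,L)$. Lemma 2 provides balanced caps of measures $p,q\ge s$. Apply Lemma 1 to their indicators. Since the barycenters agree, Jensen's inequality gives

$$\varepsilon\ge\gamma(K'\cap L')\ge pq\ge s^2 .$$

This proves (a).

The function $pq/(p+q+\eta)$ is increasing in $p$ and in $q$. Thus Lemma 3 gives $s^2\le10^5\varepsilon(2s+\eta)$, and therefore

$$s\le2\cdot10^5\,\varepsilon+320\sqrt{\varepsilon\eta}.$$

This proves (b). The bound on $\delta(K)$ follows from (1). □

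### 4.5 Proof of the half-space theorem

The idea is to compare $K$ with the cylinder over its section by an optimal hyperplane.

*Step 1: Reductions.* The quantities $\delta(K)$, $\Delta$, and $\kappa$ are continuous in $\mathbf 1_K\in L^1(\gamma)$. We may therefore assume that $K$ is compact and strictly convex.

Write $\delta=\delta(K)$. There is nothing to prove if $\delta\le\Delta$. Otherwise, $\Delta<\delta\le C\Delta$ by Theorem 1. With $\Lambda=\log(e/\delta)$, it thus suffices to show

$$\delta-\Delta\le C\delta^2\Lambda/\kappa. \tag{9}$$

We may assume $\delta\Lambda\le c_0\kappa$ for a small absolute constant $c_0$, since (9) is otherwise immediate.

Let $H$ attain $\delta(K)$. Then $\gamma(H),\gamma(H^c)\ge\kappa/2$, so $H=\{y\le t\}$ in suitable coordinates $x=(y,x')$. Moreover,

$$\gamma(K\triangle H)=\delta,\qquad\gamma(L\triangle H^c)\le2\delta. \tag{10}$$

*Step 2: The optimal section.* Let $A=\{x':(t,x')\in K\}$. By strict convexity, $(t,x')\notin\partial K$ for almost every $x'$. For affine $\lambda$, dominated convergence and the optimality of $H$ give

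$$0=\frac d{ds}\Big|_{s=0}\gamma\big(K\triangle\{y\le t+s\lambda(x')\}\big)=\varphi(t)\int(1-2\cdot\mathbf 1_A)\,\lambda\,d\gamma_{n-1}.$$

Hence $A$ has measure $1/2$ and barycenter zero.

Put $Z=\mathbb R\times A$. Since $\gamma(Z\cap H^c)=\gamma(H^c)/2$, we have

$$\begin{aligned}\Delta-\delta&=\int(\mathbf 1_L-\mathbf 1_{H^c})(2\cdot\mathbf 1_K-1)\,d\gamma\\&=2\gamma(L\cap Z)-\gamma(L)+2\int(\mathbf 1_L-\mathbf 1_{H^c})(\mathbf 1_K-\mathbf 1_Z)\,d\gamma .\end{aligned}$$

The last integrand is non-negative except on

$$E_1=(L\cap H\cap Z)\setminus K\qquad\text{and}\qquad E_2=K\setminus(H\cup L\cup Z),$$

where it equals $-1$. Thus

$$\delta-\Delta\le\big[\gamma(L)-2\gamma(L\cap Z)\big]+2\gamma(E_1\cup E_2). \tag{11}$$

*Step 3: The cylinder term.* The function $g(x')=\gamma_1(\{y:(y,x')\in L\})$ is log-concave, and $\int_Ag\,d\gamma_{n-1}\ge\kappa/4-2\delta>0$. By Jensen's inequality, $\int_Ae^{-w\cdot x'}d\gamma_{n-1}\ge1/2$ for all $w$. Lemma 1, applied to $g$ and $\mathbf 1_A$, gives

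$$2\gamma(L\cap Z)\ge\inf_{w\in\mathbb R^{n-1}}\Psi(w),\qquad\text{where }\Psi(w)=\int_Le^{w\cdot x'}d\gamma .$$

Let $v\in\mathbb R^{n-1}$ be a unit vector. The integral of $v\cdot x'$ over $H^c$ vanishes. Using (10) and truncating $|v\cdot x'|$ at $\tau=\sqrt{2\Lambda}$, we get

$$|\partial_v\Psi(0)|\le2\delta\tau+2\varphi(\tau)\le C\delta\sqrt\Lambda .$$

For every $w$, the set $S=\{w\cdot x'\ge0,\ |v\cdot x'|\ge1\}$ is independent of $H^c$. By symmetry, it has measure at least $1-\Phi(1)>0.15$. Hence

$$\partial_v^2\Psi(w)\ge\gamma(L\cap S)\ge0.15\,\gamma(H^c)-2\delta\ge\kappa/20 .$$

By strong convexity, $\inf\Psi\ge\Psi(0)-10|\nabla\Psi(0)|^2/\kappa$. As $\Psi(0)=\gamma(L)$, we conclude that

$$\gamma(L)-2\gamma(L\cap Z)\le C\delta^2\Lambda/\kappa. \tag{12}$$

*Step 4: The exceptional sets.* Put

$$h=20\delta/\varphi(t),\qquad j=\lceil2\log_2(1/\delta)\rceil,\qquad\rho=2jh .$$

The Gaussian tail bound gives $\kappa/2\le1-\Phi(|t|)\le C\varphi(t)/(1+|t|)$. Therefore $\rho(1+|t|)\le Cj\delta/\kappa\le Cc_0$. For small $c_0$, it follows that $\varphi(t)/2\le\varphi\le2\varphi(t)$ on $[t-\rho,t+\rho]$. In particular, $[t-h,t]$ and $[t,t+h]$ each have measure at least $10\delta$, and

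$$\gamma_1([t-\rho,t+\rho])\le160j\delta,\qquad\Phi(t-\rho)\ge\kappa/4. \tag{13}$$

Let $k(y)=\gamma_{n-1}(\{x':(y,x')\in K\})$. By (10), there are $y_0\in[t-h,t]$ and $y_1\in[t,t+h]$ with $k(y_0)\ge3/4$ and $k(y_1)\le1/4$. For $y\ge t+\rho$, we have $y-y_0\ge j(y_1-y_0)$. Log-concavity of $k$ gives $k(y)\le3^{-j}\le\delta^2$.

The same argument shows that the sections of $L$ at heights $y\le t-\rho$ have measure at most $\delta^2$. So the part of $E_1\cup E_2$ outside the slab $\{|y-t|\le\rho\}$ has measure at most $2\delta^2$.

Now let $(y,x')$ lie in the slab.

- If $(y,x')\in E_1$, then $y\le t$, $(y,x')\notin K$, and $(t,x')\in K$.
- If $(y,x')\in E_2$, then $y>t$, $(y,x')\in K$, and $(t,x')\notin K$.

In both cases, convexity implies that the half-line $(-\infty,t-\rho]\times\{x'\}$ lies in $H\setminus K$. By (10) and (13), the set of such $x'$ has measure at most $4\delta/\kappa$. Hence

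$$\gamma(E_1\cup E_2)\le2\delta^2+160j\delta\cdot\frac{4\delta}\kappa\le C\delta^2\Lambda/\kappa .$$

Together with (11) and (12), this proves (9). □

### 4.6 Proofs of the results on classifiers

*Proof of Theorem 3* By symmetry, assume $r_0\le r_1$. Let $K$ be the convex region for class $0$ of the first classifier, and let $L$ be the convex region for class $1$ of the second. Wherever the classifiers disagree, one of them is wrong. Thus

$$\Delta=\gamma(K\triangle L^c)\le r_0+r_1 .$$

Replacing $K$ by its closest half-space gives $R_{\rm lin}\le r_0+\delta(K)$. The first claim follows from Theorem 1.

For the second claim, we may take $\kappa$ to be the smaller class probability. If $r_0+r_1\ge\kappa$, a constant classifier suffices. Otherwise, $r_0\le\kappa/2$, and so $\gamma(K)$ and $1-\gamma(K)$ are at least $\kappa/2$. Apply Theorem 2, and use that $s^2\log(e/s)$ is increasing on $(0,1]$. □

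*Proof of Corollary 1* For $k<l$, we have $\gamma(K_k\cap K_l)\le r_k+r_l$. Choose a half-space $H_{kl}$ that attains $\operatorname{sep}(K_k,K_l)$, and put $H_{lk}=H_{kl}^c$. The sets $P_k=\bigcap_{l\ne k}H_{kl}$ are disjoint. If $X\notin P_Y$, then either $X\notin K_Y$, or $X\in K_k\setminus H_{kl}$ for some $k\ne l$. The first event has probability at most $\sum_kr_k$. Theorem 1(a) bounds the second. □

## 5 Examples

Three examples mark the limits of the results. They concern (i) the constant in Theorem 1(a), (ii) the rate for several classes, and (iii) the Gaussian assumption.

### 5.1 Sharpness of the square-root bound

Fix $\varepsilon\in(0,1)$, and let $B_k\subset\mathbb R^k$ be the centered ball with $\gamma_k(B_k)=\sqrt\varepsilon$. The sets $K=B_k\times\mathbb R^k$ and $L=\mathbb R^k\times B_k$ have overlap $\varepsilon$.

After a rotation within each block, any given half-space $H$ depends on only one coordinate of each block. By the central limit theorem, the conditional probability of $B_k$ given one coordinate tends to $\sqrt\varepsilon$ in $L^1$ as $k\to\infty$. Hence, uniformly in $H$,

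$$\gamma(K\setminus H)+\gamma(L\cap H)=\sqrt\varepsilon\,\gamma(H^c)+\sqrt\varepsilon\,\gamma(H)+o(1).$$

Thus $\operatorname{sep}(K,L)\to\sqrt\varepsilon$.

### 5.2 Six classes

Let $K_1,K_2$ be perpendicular centered strips in $\mathbb R^2$, each of standard Gaussian measure $s$. Let $K_3,\dots,K_6$ be the four remaining quadrants. Label each point by the first set that contains it. Then $\sum_kr_k=s^2$.

Two non-empty disjoint convex sets $P_1,P_2$ are weakly separated by a line. One of them therefore lies in a half-plane whose boundary passes through the origin. Classes $1$ and $2$ are centrally symmetric, so this set misses at least half of its class. The same is true if one of the sets is empty. Hence $P(X\notin P_Y)\ge(s-s^2)/2$, and the exponent $1/2$ in Corollary 1 is optimal.

### 5.3 Log-concave inputs

For log-concave inputs, no dimension-free form of Theorem 3 holds, at any rate of convergence.

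**Proposition 2** *Let $n=2k$, and let $X$ be uniform on the unit $\ell_1$-ball of $\mathbb R^n$. There is a deterministic label with equal class probabilities such that $R_{\rm lin}\ge1/4$, while each labeling admits a warped-linear classifier of elasticity $4n+1$ with error at most $1/\sqrt{2\pi n}$.*

*Proof* Put $U=\sum_{j\le k}|x_j|$ and $V=\sum_{j>k}|x_j|$, where $j$ ranges over $1,\dots,n$. Let $Y=1$ if and only if $U>V$. Both classes are centrally symmetric and have probability $1/2$. As in Sect. 5.2, a linear classifier misses at least half of one class. Thus $R_{\rm lin}\ge1/4$.

The region $\{U\le1/2\}$ contains class $0$. Since $U$ has the Beta$(k,k+1)$ distribution, the discriminant $U-1/2$ has error

$$P(U\le\tfrac12)-\tfrac12=\tfrac12\binom{2k}k4^{-k}\le\frac1{\sqrt{2\pi n}} .$$

The same holds for $V-1/2$ under the opposite labeling.

It remains to represent $\sum_{j=1}^nc_j|x_j|-1/2$, with $c_j\in\{0,1\}$, as a warped-linear function. Let $m=4n+1$. Column $0$ has entry $-1/2$ in its first row and zeros elsewhere. Let $\beta_j(i)$ be the lowest binary digit of $i$ if $j$ is even, and the second lowest if $j$ is odd. For $0\le i\le m$, define

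$$S_j(i)=c_j\beta_j(i)\quad(1\le j<n),\qquad S_n(i)=2c_n\beta_n(i)\quad(i<m),\qquad S_n(m)=c_n .$$

Put $w_{ij}=S_j(i)-S_j(i-1)$ for $j\ge1$.

A warping path visits an interval of rows in each column, and in column $n$ this interval ends at $m$. The visited weights of column $j\ge1$ thus sum to a number in $[-c_j,c_j]$. So the score is at most $\sum_jc_j|x_j|-1/2$.

For equality, let the path leave column $j<n$ diagonally from a row $i_j\in\{4j+1,\dots,4j+4\}$. The digits $\beta_j(i_j)$ and $\beta_{j+1}(i_j)$ can be chosen independently. Hence we can make the weights in every column $j\ge1$ sum to $c_j$ or $-c_j$, according to the sign of $x_j$. □

## 6 Conclusion

In Gaussian space, hyperplane separation is stable in measure, with constants independent of the dimension. The separation error is at most the square root of the overlap, and it is at most linear in the distance from a partition. For Gaussian inputs, accuracy under both labelings therefore certifies a linear model, whatever the elasticity. For general log-concave inputs, it does not.

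Two questions remain open. First, we do not know whether the remainder in Theorem 2 can be omitted, that is, whether $\delta(K)\le\gamma(K\triangle L^c)$ holds for all convex $K$ and $L$. We have proved this only up to a large absolute factor in general, and up to a factor $1+o(1)$ for small errors and fixed $\kappa$. Second, it would be useful to identify the other input distributions for which the Label Dependency Theorem holds.
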